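# Multifacility Ordered Median Problems on Trees: A Complexity Classification by the Shape of the Weight Vector

Claude

*Autonomous unpublished manuscript*

We study the ordered $p$-median problem when the shape of the nonnegative vector $\Lambda$, that is, its pattern of ascents, ties and descents, is prescribed and its entries are part of the input. Let $M$ be the number of nodes, $\alpha$ the number of ascents, and $\delta$ the sum of $\log(n+1)$ over the lengths $n$ of the maximal nondecreasing stretches of $\Lambda$. On trees, we solve the problem exactly in time $2^{O(\alpha\log M+\delta)}$ and within a factor $1+\varepsilon$ in time $2^{O(\delta/\varepsilon^2)}$, up to polynomial factors. Under the Exponential Time Hypothesis, both parameters are needed, already on paths and for every polynomial-time computable sequence of shapes. If $\alpha\to\infty$, there is no fully polynomial approximation scheme, and no finite dominating set can be computed in polynomial time. If $\delta/\log M\to\infty$, no polynomial algorithm achieves even the ratio $2^M$. The reductions also show that the convex ordered $p$-median problem is strongly NP-hard for unweighted points on a line.

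## 1. INTRODUCTION

Trees are the networks on which multifacility location is expected to be easy. The $p$-median, $p$-centdian and $k$-centrum problems, and with them the $p$-center problem, can all be solved there in polynomial time [12–14]. Each is an instance of the ordered median problem of Nickel and Puerto [8]. Kalcsics, Nickel and Puerto [7] treated the vectors $\Lambda=(a,\dots,a,b,\dots,b)$. They found a polynomial algorithm on trees and a finite dominating set (FDS), that is, a finite set of points containing an optimal solution. They also raised the question of which classes of vectors have an FDS.

Their algorithm was accelerated by Kalcsics [6]. Tang, Cheng and Ng [15] extended the approach on trees to a case with three different $\lambda$-values, and asked whether the convex problem, in which $\Lambda$ is nondecreasing, has an FDS of polynomial size. Puerto and Rodríguez-Chía [10] showed that no such set serves all vectors $\Lambda$, even on paths. For the discrete convex problem, Aouad and Segev [2] gave a $(2+\varepsilon)$-approximation on trees, and constant factors are known in general metrics [3, 4]. We know of no earlier proof that the problem with $\Lambda\ge0$ is NP-hard on trees. In this paper, we determine where tractability ends.

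Consider a network with nodes $v_1,\dots,v_M$, positive edge lengths and node weights $w_i\ge0$. All data are rational. For a finite set $X$ of points of the network, let $d_i(X)=w_i\,d(v_i,X)$, and let $d_{(1)}(X)\le\dots\le d_{(M)}(X)$ be these numbers in sorted order. Given $p\le M$ and $\Lambda=(\lambda_1,\dots,\lambda_M)\ge0$, the **ordered $p$-median problem** is

$$\mathrm{OPT}=\min_{|X|\le p}\mathrm{OM}_\Lambda(X),\qquad \mathrm{OM}_\Lambda(X)=\sum_{i=1}^M\lambda_i\,d_{(i)}(X).$$

In the **node-restricted** problem, $X$ must consist of nodes.

An index $k<M$ is an **ascent** if $\lambda_k<\lambda_{k+1}$ and a **descent** if $\lambda_k>\lambda_{k+1}$. The **shape** of $\Lambda$ records $M$, the ascents and the descents. The descents cut $\{1,\dots,M\}$ into **stretches** on which $\Lambda$ is nondecreasing. If their lengths are $n_0,\dots,n_r$, we put

$$\alpha=\text{number of ascents},\qquad \delta=\sum_{j=0}^r\log(n_j+1),\qquad \kappa=\alpha\log M+\delta .$$

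Logarithms are binary. A **class** is a sequence of shapes, one for each $M$, computable in time polynomial in $M$. Its instances are those whose vector has the prescribed shape. As with $a$ and $b$ in [7], the entries of $\Lambda$ belong to the input, and our lower bounds use this freedom.

The results are summarized below. PTAS and FPTAS stand for polynomial and fully polynomial time approximation scheme, and ETH for the Exponential Time Hypothesis [5].

| Class | On trees | On paths, under ETH |
|---|---|---|
| $\alpha=O(1)$ and $\delta=O(\log M)$ | polynomial | |
| $\alpha\to\infty$ and $\delta=O(\log M)$ | PTAS | no FPTAS |
| $\delta/\log M\to\infty$ | | no polynomial $2^M$-approximation |

Likewise, an FDS can be computed in polynomial time if $\alpha=O(1)$, but not, under ETH, if $\alpha\to\infty$. The only classes left out are those in which $\alpha$ or $\delta/\log M$ is unbounded without tending to infinity. The reductions themselves apply to individual shapes.

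Section 2 contains the algorithms. Sections 3 and 4 show how ascents and descents, respectively, make the problem hard. Section 5 derives the classification, and Section 6 offers some conclusions.

## 2. THE ORDERED $p$-MEDIAN PROBLEM ON TREE NETWORKS

We begin with an example which shows that the number of different $\lambda$-values is not the right parameter.

**Example 1.** *Let $\ell=\lceil\log M\rceil$. The shape of $(\ell,\ell-1,\dots,2,1,\dots,1)$ belongs to the first row of the table. The shape of the reversed vector belongs to the second. A decreasing staircase with $\ell$ steps of nearly equal length has $\delta=\Theta(\log^2M)$ and belongs to the third. All three vectors take $\ell$ values.*

Our algorithms fix some threshold distances and then divide the nodes into groups of prescribed sizes. The second task is handled by a dynamic program of the kind used in [7, 12].

**Lemma 1.** *Let $Y$ be a finite set of points of a tree, let $s_1+\dots+s_q=M$, and let $g_1,\dots,g_q$ be nondecreasing functions with values in $[0,\infty]$. Consider all $X\subseteq Y$ with $|X|\le p$ and all maps $\chi$ that put exactly $s_j$ nodes into group $j$. Then $\sum_i g_{\chi(i)}(d_i(X))$ can be minimized in $\mathrm{poly}(M,|Y|)\prod_j(s_j+1)^2$ steps.*

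**Proof.** Allocate each node to its closest facility, breaking ties by a fixed order. The nodes allocated to one facility induce a subtree. Since the $g_j$ are nondecreasing, we may therefore minimize over partitions into at most $p$ subtrees, each served by an arbitrary point of $Y$.

Root the tree. For a node $v$, together with the branches of the children processed so far, store the least cost for each serving point of $v$, each number of parts, and each vector of group sizes. The next child either joins the part of $v$ and uses the same point, or begins a new part and uses its best point. One such step combines all pairs of part numbers and size vectors, which gives the bound. ∎

Now consider an arbitrary network. Let $k_1<\dots<k_\alpha$ be the ascents, $k_0=0$ and $k_{\alpha+1}=M$. Then $\Lambda$ is nonincreasing on each **block** $\{k_h+1,\dots,k_{h+1}\}$. Let $U$ be the largest node weight times the total edge length. For thresholds $0=t_0\le t_1\le\dots\le t_{\alpha+1}=U$ and a position $i$ in block $h$, put

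$$g^t_i(z)=\begin{cases}\lambda_i\max\{z,t_h\}&\text{if }z\le t_{h+1},\\ \infty&\text{otherwise.}\end{cases}$$

Let $F_t(X)$ be the minimum of $\sum_i g_i^t(d_{\pi(i)}(X))$ over all permutations $\pi$. Then

$$F_t(X)\ge \mathrm{OM}_\Lambda(X).\tag{1}$$

Indeed, if the sum is finite, the numbers $\max\{d_{\pi(i)}(X),t_h\}$ of block $h$ lie in $[t_h,t_{h+1}]$. They can thus be sorted by sorting within the blocks, which does not increase the sum. The sorted vector dominates $(d_{(i)}(X))_i$.

Cut the edges at the bottleneck points into $M^{O(1)}$ **segments** on which all weighted distance functions are affine. Let $Y(t)$ consist of the ends of the segments and of all points $x$ with $w_id(v_i,x)=t_h$ for some $h$ and some $w_i>0$. These play the role of the pseudoequilibria of [7].

**Lemma 2.** *Given a network and $\alpha$, one can list $M^{O(\alpha)}$ threshold vectors, in time $M^{O(\alpha)}$ times a polynomial, with the following property. For every $p$ and every $\Lambda$ with $\alpha$ ascents, some listed $t$ and some $X\subseteq Y(t)$ with $|X|\le p$ satisfy $F_t(X)=\mathrm{OPT}$. In particular, the union of the sets $Y(t)$ is an FDS.*

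**Proof.** Take an optimal solution. Fix the segment of each facility, the allocation of nodes to facilities, and a sorting permutation $\pi$. Treat the facility positions and $t_1,\dots,t_\alpha$ as variables. The weighted distance $z_i$ from $v_{\pi(i)}$ to its allocated facility is affine in these variables.

Minimize $\sum_i\lambda_iz_i$ subject to the segment bounds and to $t_h\le z_i\le t_{h+1}$ for $i$ in block $h$. The original solution, with $t_h=d_{(k_h)}$, is feasible and has value OPT. Every feasible point has value at least $F_t(X)$. By (1), an optimal vertex therefore has $F_t(X)=\mathrm{OPT}$.

Choose a basis of tight constraints at this vertex. Each constraint involves at most one facility, and each facility has a nonzero coefficient in some basic constraint. Hence $X\subseteq Y(t)$. Use one such constraint per facility to eliminate its position. There remain $\alpha$ independent equations in $t_1,\dots,t_\alpha$. Each is specified by at most one segment and two constraints, and each constraint by a segment end or by a node and a threshold index. The equations thus come from a collection of size $M^{O(1)}$ that depends only on the network and $\alpha$. Solving all nonsingular systems of $\alpha$ of them, and keeping the ordered solutions in $[0,U]$, gives the list. ∎

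**Algorithm 2.1**

**Input:** *A tree network, $p$ and $\Lambda$.*
**Output:** *An optimal solution.*

1. Compute the list of Lemma 2.
2. For each listed $t$, minimize $F_t$ over $Y(t)$ by Lemma 1, with one group for each maximal constant run of $\Lambda$.
3. Return the best solution found.

**Theorem 3.** *On trees, the ordered $p$-median problem and its node-restricted version can be solved in time $2^{O(\kappa)}$ times a polynomial in the input length.*

**Proof.** Correctness follows from (1) and Lemma 2. The runs arise from the stretches by $\alpha$ cuts, so their lengths satisfy $\prod_j(s_j+1)\le 2^\delta(M+1)^\alpha$. In the node-restricted case, take the nodes as candidates and choose the thresholds among the at most $M^2$ weighted distances between nodes. ∎

### 2.1. An Approximation Scheme

Approximation removes the dependence on $\alpha$. We use the identity of Ogryczak and Tamir [9]: the sum of the $q$ largest entries of a vector $y$ is $\min_t\,[\,qt+\sum_i(y_i-t)^+]$, and the $(q+1)$st largest entry is a minimizer. For nondecreasing $\Lambda$, rounding and enumeration of the following kind go back to [2–4].

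**Theorem 4.** *On trees, both versions can be approximated within $1+\varepsilon$, $0<\varepsilon\le 1$, in time $2^{O(\delta/\varepsilon^2)}$ times a polynomial in the input length.*

**Proof.** Consider a stretch of length $n$ with last entry $\lambda^*>0$. Replace each of its entries $\lambda_i$ by the least number $\lambda^*(1+\varepsilon)^{-q}$, $q=0,1,\dots$, that is at least $\max\{\lambda_i,\varepsilon\lambda^*/n\}$. The new vector $\Lambda'$ satisfies

$$\mathrm{OM}_\Lambda\le \mathrm{OM}_{\Lambda'}\le(1+\varepsilon)^2\,\mathrm{OM}_\Lambda ,$$

because the last position of a stretch carries its largest distance. Mark the descents of $\Lambda$ and the ascents of $\Lambda'$ inside stretches. The number of marked positions is $R=O(\delta\varepsilon^{-1}\log(2/\varepsilon))$.

Take nondecreasing thresholds $t_k\ge 0$ for the marked $k$, with $t_0=0$ and $t_M=\infty$. Make each stretch $\{a+1,\dots,b\}$ a group with cost

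$$g(z)=\lambda'_{a+1}\max\{z,t_a\}+\sum_{\substack{a<k<b\\ k\text{ marked}}}(\lambda'_{k+1}-\lambda'_k)\Big[\frac{b-k}{b-a}\,t_k+(z-t_k)^+\Big]$$

for $z\le t_b$, and $g(z)=\infty$ otherwise. Let $G_t(X)$ be the least cost of dividing the nodes into these groups. Raising distances to $t_a$ as in (1), and applying the identity within each stretch, gives two facts.

- $G_t(X)\ge \mathrm{OM}_{\Lambda'}(X)$.
- $G_t(X)\le\langle\Lambda',y\rangle$ whenever $y$ is nondecreasing, $y_i\ge d_{(i)}(X)$ for all $i$, and $y_k=t_k$ for all marked $k$.

For a fixed allocation and grouping, the cost of a facility on a segment is piecewise linear on the closed interval where it is finite. The breakpoints and ends lie in $Y(t)$. Hence Lemma 1 minimizes $G_t$ in time $4^\delta$ times a polynomial. In the node-restricted case we use the nodes instead of $Y(t)$.

It remains to find $t$. Let $o$ be the sorted distance vector of an optimal solution, and $o_0=0$. By Lemma 2, OPT has polynomial encoding length. We can therefore guess $B$ with $B/2\le\langle\Lambda',o\rangle\le B$ among polynomially many values. Let $j_1<\dots<j_R$ be the marked positions, $j_0=0$, and $\mu_i=\lambda'_i+\dots+\lambda'_M$, which is positive for marked $i$. Then

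$$\sum_h\mu_{j_h}(o_{j_h}-o_{j_{h-1}})\le\sum_i\mu_i(o_i-o_{i-1})=\langle\Lambda',o\rangle\le B .$$

If $B=0$, set all marked thresholds to $0$ and $y=o$. Otherwise, round each increment $o_{j_h}-o_{j_{h-1}}$ up to $z_h\varepsilon B/(R\mu_{j_h})$ with $z_h$ integral, and let $t$ consist of the partial sums. Since $\sum_h z_h\le R/\varepsilon+R$, there are $2^{O(R\log(2/\varepsilon))}=2^{O(\delta/\varepsilon^2)}$ possibilities to try.

Adding the $h$th rounding error to all entries of $o$ from position $j_h$ on gives a vector $y$ as in the second fact, with $\langle\Lambda',y\rangle\le\langle\Lambda',o\rangle+\varepsilon B$. The ratio is thus at most $(1+2\varepsilon)(1+\varepsilon)^2$, and we rescale $\varepsilon$. ∎

## 3. LOWER BOUNDS FROM ASCENTS

By a **formula** we mean a set of $m$ clauses, each with three literals on distinct variables. It is **satisfiable** if some assignment makes exactly one literal of each clause true. This problem is NP-complete [11]. The usual reduction from 3-SAT is linear: it replaces $x\vee y\vee z$ by $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$ with new variables $a,b,c,d$. By [5], ETH therefore excludes an algorithm with running time $2^{o(m)}$.

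We first describe the argument informally. We take $\Lambda$ very close to $(1,\dots,1)$, so that the task is to break ties among $p$-medians. An ascent then acts on two distances $y,y'$ through $\max\{y,y'\}=\frac12(y+y')+\frac12|y-y'|$. Once the linear part is cancelled, it tests whether $y=y'$. We therefore need $p$-median instances with many tied optima whose distances we can prescribe.

**Example 2.** *Place unit-weight nodes at $10,20,\dots,70$. The $2$-medians are the sets $\{x,60\}$ with $20\le x\le30$ and $\{20,x\}$ with $50\le x\le60$. Thus an optimum chooses which facility serves four nodes, and that facility can then slide.*

We regard a path as a set of points on the line and, for the moment, let nodes coincide. Write $C(X)=\sum_id_i(X)$.

**Definition 5.** *A **menu** of width $c$ consists of a radius $\rho\in[0,\frac1{10}]$ and a nonempty list of options. Option $x$ has $c$ forward values $a_{x,i}$ and $c$ backward values $b_{x,i}$, all in $[16,17]$. We require $\sum_ia_{x,i}=\sum_ib_{x,i}=A$, with $A$ independent of $x$. A **state** is a pair $(x,s)$ with $|s|\le\rho$. It **displays** the $2c$ numbers $a_{x,i}+s$ and $b_{x,i}-s$.*

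The next lemma realizes a menu in two ways. Its auxiliary nodes must go to the bottom or to the top of the sorted order, depending on where the shape leaves room.

**Lemma 6.** *Fix $n,c\le M$ and one of the types low and high. There is a price $f$, with $f>34$ for the low and $f>17M$ for the high type, such that every menu with at most $n$ options and width at most $c$ has a **selector**. This is a path with $O(cn^3)$ nodes and positive integer weights that has the following properties.*

1. *The minimizers of $C(X)+f|X|$ are sets $X(x,s)$ of equal cardinality, one for each state. One facility of $X(x,s)$ is at a point $P_x+s$, and the others are at nodes. The points $P_x\pm\rho$ are nodes.*
2. *Under $X(x,s)$, each displayed number is the weighted distance of a separate node.*
3. *For the low type, all weights are $1$ and all other distances are below $16$. For the high type, three other weighted distances are $0,\rho+s,\rho-s$, and the rest exceed $17$.*

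*All data are polynomially bounded in $M$. Each coordinate is an integer, possibly shifted by $\rho$ or by a menu value.*

**Proof.** The constants $Q,W,D,L,H$ below are computed from the bounds $n$ and $c$. Elsewhere, $n$ and $c$ denote the actual parameters of the menu.

*Low type.* Let $Q=2c(n+1)$, $W=4(2n+1)Q$, $f=25W$ and $P_x=30x-5$. Let options $0$ and $n+1$ be copies of option $1$. Place

- $W$ nodes at each of the *sites* $10,20,\dots,10(3n+1)$;
- $Q$ *pins* at each of $P_x-\rho$ and $P_x+\rho$, for $1\le x\le n$;
- one *probe* at each $P_x-a_{x,i}$ for $1\le x\le n+1$, and at each $P_x+b_{x,i}$ for $0\le x\le n$.

There are at most $Q$ probes, and at most $W/4$ pins and probes together. Define

$$X(x,s)=\{P_j-5:1\le j<x\}\cup\{P_x+s\}\cup\{P_j+5:x<j\le n\}.$$

These sets have equal cost. For the sites this is clear, and the pins cost $2Q\rho+10Q(n-1)$. Because forward and backward sums agree, the $2c$ probes between $P_j$ and $P_{j+1}$ cost $30c+2cs$ for $j=x-1$, cost $30c-2cs$ for $j=x$, and cost $20c$ otherwise. The probes of option $x$ show the displayed numbers, and all other distances are at most $15.1$.

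Now let $X$ be a minimizer, and allocate coinciding nodes together. A facility serving $j$ sites costs, with its price, at least

$$10W\lfloor j^2/4\rfloor+25W=15Wj+We_j ,$$

where $e_3=0$, $e_2=e_4=5$, and $e_j\ge10$ otherwise. There are $3n+1$ sites. Hence the $e_j$ sum to $5$ if one facility serves four sites and all others three, and to at least $10$ otherwise. Under $X(x,s)$, pins and probes cost less than $18\cdot W/4<5W$. So $X$ has the first pattern, say with four sites at its $x$th facility.

Each facility is a median of the nodes it serves. It therefore lies at the middle one of its three sites, or at $P_x+s$ with $|s|\le5$. On this range, the pins of option $x$ cost $2Q\max\{|s|,\rho\}$, the cost of the probes changes at rate at most $Q$, and everything else is constant. Thus $|s|\le\rho$.

*High type.* Let $D=200M$, $L=10D$, $H=160M^2$, $f=HL/4$ and $P_x=L+100x$. Place

- a node of weight $3H$ at $0$;
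- for each option $x$, a *cluster* of unit nodes at $P_x\pm\rho$, $P_x-a_{x,i}$ and $P_x+b_{x,i}$;
- a *switch* of weight $4c+4$ at $(P_x+50)/2$, for $1\le x<n$;
- *end nodes* at $L$ and $L+D$, of weights $H$ and $H+(2c+2)(n-1)$.

The clusters, the switches and the term $(2c+2)(n-1)$ weigh at most $H/10$ in total. Every minimizer contains $0$, since that node outweighs all others together. For $y\in[L,L+D]$, we have $C(\{0,y\})\le HD+HL/10=HL/5<f$. So a minimizer has at most two facilities. Without a facility in $[L/2,\infty)$, the end nodes alone cost $HL>f+HL/5$ or more. Hence there is a second facility $y$, and it serves both end nodes. Being a median, it lies in $[L,L+D]$.

Switch $x$ is closer to $y$ than to $0$ exactly when $y<P_x+50$. Cut $[L,L+D]$ at the points $P_x+50$, $x<n$. On the piece containing $P_x$, the cost of all nodes outside cluster $x$ has slope

$$(2c+2)\big[(x-1)-(n-x)+2(n-x)-(n-1)\big]=0 .$$

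Cluster $x$ costs $100c+100$ at $y=P_x\pm50$. By continuity, the constant cost of the other nodes is the same on all pieces. Finally, cluster $x$ attains its minimum cost $2A+2\rho$ exactly for $|y-P_x|\le\rho$. So the minimizers are the sets $X(x,s)=\{0,P_x+s\}$, and the claims on distances follow. ∎

We now connect selectors by means of ascents.

**Definition 7.** *A **system** consists of channels $1,\dots,K$, devices, and an integer $Z\ge1$. Each device has between $1$ and $n$ options and at least one port. Each channel holds exactly two ports. There are two kinds of devices.*

- *A **fixed** device chooses an option, which prescribes an integer signal for each of its ports.*
- *A **sliding** device has one port on each of two channels $h,h+1$. It chooses an option $x$, which prescribes an integer $z_x$, and a real number $s\in[-Z,Z]$. Its signals are $s-z_x$ and $s+z_x$, respectively.*

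*All prescribed integers lie in $[-Z,Z]$. The **mismatch** $E$ of a choice for all devices is the sum, over the channels, of the absolute difference of the two signals. The **size** of the system is $n^3$ times the number of devices times the largest number of ports of a device.*

**Lemma 8.** *There is a constant $C_0\ge1$ with the following property. Let a system of size at most $M/C_0$ and a shape with $\alpha\ge30K$ be given. In time polynomial in $M$ and $\log Z$, one can construct an instance of this shape on a path, and numbers $B,\beta>0$, such that:*

1. *If some choice has mismatch $0$, there is a solution of value at most $B$. It consists of nodes if all devices are fixed.*
2. *Every solution $X$ of value at most $B+\beta$ yields a choice with mismatch at most $\frac12$. From any finite set containing $X$, one can compute in polynomial time a list that contains each number $s$ of this choice up to an error of $\frac18$.*
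3. *The data, scaled to integers, and $B/\beta$ are polynomially bounded in $M$ and $Z$. All node weights are $1$ if at least half of the ascents are at least $M/2$.*

**Proof.** *Positions.* If at least half of the ascents are at least $M/2$, use these ascents and low selectors. Otherwise, use the ascents below $M/2$ and high selectors. Of these $15K$ or more ascents, discard the first $6K+5$ and the last two. Taking every eighth of the rest, starting with the first, we obtain ascents $k_1<\dots<k_K$ with

$$k_1\ge6K+6,\qquad k_{h+1}-k_h\ge8,\qquad k_K\le M-3 .$$

*Menus.* Let $u=1/(8K+8)$, $A_h=16+8uh$ and $\gamma=u/(20Z)$. For $1\le h\le K$, **band** $h$ is the interval $[A_h-u/4,A_h+u/4]$. The bands separate the line into **gaps** $0,\dots,K$. Give a number the coefficient $h$ if it lies in gap $h$, and $h-\frac12$ if it lies in band $h$.

A sliding device becomes a menu of radius $2\gamma Z$, its number $s$ corresponding to the displacement $2\gamma s$. An option with integer $z$ has

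$$\text{forward: }A_h-2\gamma z,\ \ A_{h+1}+2\gamma z;\qquad\text{backward: }A_h-u+\gamma z,\ \ A_{h+1}+u-\gamma z .$$

A fixed device becomes a menu of radius $0$. Each port on a channel $h$, with signal $y$, contributes

$$\text{forward: }A_h+2\gamma y,\ \ A_h-u-2\gamma y;\qquad\text{backward: }A_h-2u+\gamma y,\ \ A_h+u-\gamma y .$$

These are menus in the sense of Definition 5. Each displayed number stays in one band or gap as the state varies. Band $h$ holds exactly two of them, namely $A_h+2\gamma y$ for the two signals $y$ of channel $h$. Each gap holds at most six, gap $0$ at most four, and gap $K$ at most two.

Moreover, the sum of the displayed numbers of a menu, weighted by their coefficients, is independent of the state. For a sliding device, the coefficients are $h-\frac12,\ h+\frac12,\ h-1,\ h+1$, so both $s$ and $z$ cancel. For a fixed port, they are $h-\frac12,\ h-1,\ h-1,\ h$, so $y$ cancels.

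*The path.* Take a selector for each menu. For $C_0$ large, these have at most $M/8$ nodes in total. We add nodes with constant distances so that there are $M$ nodes and band $h$ occupies the positions $k_h$ and $k_h+1$. A filler for gap $h$ receives the distance $A_h+4u$.

In the low case, we supply the fillers for gaps $1,\dots,K$ in pairs, by components with three unit nodes at $-v,0,v'$. We take $v'=0$ once if their number is odd. This adds at most $M/4+2$ zero distances to gap $0$, and $M/8+M/4+2\le k_1-1$. A component of coinciding unit nodes fills the rest of gap $0$.

In the high case, all fillers are unit nodes in one component around a node of weight $M$. There are at most $2K$ devices, so gap $0$ must hold at most $6K+5\le k_1-1$ other nodes. Gap $K$ has at least $M/2-1\ge M/8$ positions.

For each added component, the unique minimizer of $C(X)+f|X|$ is a single facility at its center. Call a union of minimizers of all components **standard**. All standard solutions have the same cardinality $p$ and the same cost $C^*$. Arrange the components on the line by integer shifts, more than $2C^*$ apart. In a solution of cost at most $C^*$, no facility serves two components. Summing the inequalities for $C(X)+f|X|$ over the components shows that the $p$-medians are exactly the standard solutions.

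Put $\theta_i=|\{h:k_h<i\}|$ and $\Psi(X)=\sum_i\theta_id_{(i)}(X)$. For a standard solution, a number in gap $h$ is multiplied by $h$. The two numbers $y,y'$ in band $h$ contribute $(h-\frac12)(y+y')+\frac12|y-y'|$. The undisplayed distances of a selector have a constant sum in each gap, because its cost and its displayed sum are constant. Hence there is a constant $\Psi^*$ such that

$$\Psi(X)=\Psi^*+\gamma E\quad\text{for standard }X.\tag{2}$$

*Nearly optimal medians.* Suppose $C(X)=C^*+e$ with $e<\gamma$. Fix the allocation. The cost of each facility is affine along its edge, with integer slope. Move each facility in the interior of an edge downhill to a node if this slope is nonzero. The total movement is at most $e$. All coordinates are multiples of $\gamma$, and the remaining facilities could be moved to nodes at no cost. So the new cost is a multiple of $\gamma$, as is $C^*$, and the two must be equal. Thus $X$ is within total distance $e$ of a standard solution $X^\circ$.

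*The vector.* Let $\zeta_i$ be $M$, plus the number of ascents below $i$, minus the number of descents below $i$. Then $\zeta$ has the given shape and $1\le\zeta_i\le2M$. Let $J$ be $2M$ times the total weight times the length of the path, rounded up. Put $\eta=\gamma/(10J)$ and

$$\lambda_i=1+\eta\theta_i+\eta^2\zeta_i,\qquad B_0=C^*+\eta\Psi^* .$$

This vector has the given shape, and its last term contributes at most $\eta^2J=\eta\gamma/10$ to the objective. By (2), mismatch $0$ gives a value of at most $B_0+\eta\gamma/10$.

Conversely, let $\mathrm{OM}_\Lambda(X)\le B_0+\eta\gamma/2$. Since $\Psi^*\le J$, we get $e<\gamma/4$, so $X^\circ$ exists. Sorting does not increase $\ell_1$-distances, so $|\Psi(X)-\Psi(X^\circ)|\le Je$. Therefore

$$\mathrm{OM}_\Lambda(X)\ge C^*+e+\eta\big(\Psi(X^\circ)-Je\big)\ge C^*+\eta\Psi(X^\circ).$$

By (2), $X^\circ$ has mismatch at most $\frac12$. Each of its numbers $s$ is within $e/(2\gamma)<\frac18$ of $(y-P_x)/(2\gamma)$ for some $y\in X$ and some option center $P_x$. This gives the list in claim 2.

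Finally, separate coinciding nodes by edges of length $\eta^2$. This raises the value of a solution by at most $\eta^2J=\eta\gamma/10$, and contracting these edges never raises it. All claims follow with $B=B_0+\eta\gamma/5$ and $\beta=3\eta\gamma/10$. ∎

**Theorem 9.** *There are constants $c_1,C_1>0$ with the following property. Let a shape with $\alpha\ge C_1$ and a formula with $m$ clauses be given. In either case below, one can construct in time polynomial in $M$ an instance of this shape on a path, and numbers $B,\beta>0$, such that $\mathrm{OPT}\le B$ if the formula is satisfiable and $\mathrm{OPT}>B+\beta$ otherwise.*

(a) *$m\le c_1\alpha\log(2M/\alpha)$. Here satisfiability can be decided in polynomial time from any FDS of the instance.*

(b) *$m\le c_1\sqrt\alpha\,\log(2M/\alpha)$. Here the conclusion also holds for the node-restricted problem, and the data and $B/\beta$ are polynomially bounded in $M$.*

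*All node weights are $1$ if at least half of the ascents are at least $M/2$.*

**Proof.** Let $C'=216C_0$, $C_1=4C'$ and $q=\lceil\frac15\log(2M/\alpha)\rceil$. Then $8^q\le27^q\le54M/\alpha$. Both systems below therefore satisfy the hypotheses of Lemma 8, and the required partitions exist if $c_1$ is small.

(a) Split the variables into $g=\lfloor\alpha/C'\rfloor$ groups of at most $q$. Group $j$ becomes a sliding device on channels $j$ and $j+1$, whose options are its assignments. As in the usual reduction to Subset Sum, the $i$th base-$4$ digit of $z_x$ counts the literals of clause $i$ that $x$ makes true. No carries occur. So the formula is satisfiable exactly when the chosen integers $z_1,\dots,z_g$ can sum to $\tau=(4^m-1)/3$.

Add fixed devices with the constant signals $0$ on channel $1$ and $2\tau$ on channel $g+1$, and let $Z=4^m$. Put $s_j^*=2(z_1+\dots+z_{j-1})+z_j$. By the triangle inequality,

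$$E\ge2\,|z_1+\dots+z_g-\tau|\qquad\text{and}\qquad E\ge|s_j-s_j^*|\quad\text{for all }j .$$

If the sum is $\tau$, the numbers $s_j=s_j^*$ give $E=0$. This proves the equivalence.

If the formula is satisfiable, an FDS contains a solution of value at most $B$. Each integer $s_j^*$ of the resulting choice is then the floor or the ceiling of a number in the list of Lemma 8. Whether these integers allow mismatch $0$ is a path problem in a layered graph, with one layer of pairs (option, $s_j$) per device.

(b) Split the clauses into $g=\lfloor\sqrt{\alpha/C'}\rfloor$ groups of at most $q$. Each group becomes a fixed device. Its options are the at most $3^q$ assignments to its variables that satisfy its clauses. (If some group has none, use instead a single channel with constant signals $0$ and $1$.) Each pair of groups shares a channel. On it, both send the binary number formed by the values of their common variables, so $Z=8^q$ suffices. The mismatch is an integer, and it can vanish exactly when the formula is satisfiable. ∎

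## 4. LOWER BOUNDS FROM DESCENTS

A steep descent at position $k$ acts as a quota: at least $k$ nodes must lie within a given distance. Many covering quotas are known to prevent approximation in the colorful $k$-center problem [1]. Our quotas are nested, and their positions are dictated by the shape. We first organize these positions.

**Lemma 10.** *There are constants $c_2,C_2>0$ such that the following holds if $\delta\ge C_2\log M$ and $1\le m\le c_2\delta$. In polynomial time, consecutive stretches can be merged into **levels** $0,\dots,K$ of sizes $\ell_h$, with $\ell_0,\ell_1\ge6m$. Moreover, one can form disjoint triples of levels $h\ge2$, each with a positive integer **rank**, such that:*

1. *The levels of a triple of rank $q$ have size at least $5^q-1$.*
2. *The ranks of the triples sum to at least $m$.*
3. *If a level of a triple $T$ lies between two levels of another triple $T'$, then $T'$ has higher rank than $T$.*

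**Proof.** Form levels $0$ and $1$ greedily. Each uses at most $6m+\log(M+1)$ of the sum $\delta$, so at least $\delta/2$ remains for suitable constants. Merge the other stretches greedily into levels of size at least $4$, appending any remainder to the last one. Such a level uses at most $6+\log(\ell_h+1)\le4\log(\ell_h+1)$ of the sum.

Give level $h\ge2$ as its rank the largest power $q$ of $8$ with $5^q\le\ell_h+1$. These ranks have a sum $Q=\Omega(\delta)$. For each $q$, the levels of higher rank cut the sequence into pieces. Within each piece, group the levels of rank $q$ into successive triples, leaving at most two. This gives properties 1 and 3.

The levels left over have total rank at most

$$\sum_q2q\,\big(1+\text{number of levels of rank above }q\big)\le\tfrac27Q+O(\log M).$$

So the ranks of the triples sum to at least $\frac5{21}Q-O(\log M)$. For suitable constants, this is at least $m$. ∎

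**Theorem 11.** *Let a shape with $\delta\ge C_2\log M$, a formula with $m\le c_2\delta$ clauses, and an integer $R\ge1$ be given. In time polynomial in $M$ and $\log R$, one can construct an instance of this shape on a path with the following property. If the formula is satisfiable, some solution consisting of nodes has value at most $2M$. Otherwise, every solution has value above $2MR$.*

**Proof.** Let $p\le3m$ be the number of variables. Put $\Gamma=16M^2R$, $t_0=\Gamma^{-K-1}$ and $t_h=\Gamma^h$ for $h\ge1$. With $\zeta$ as in Lemma 8, let

$$\lambda_i=\frac{1+\zeta_i/(2M)}{M\,t_h}\qquad\text{for }i\text{ in level }h .$$

This vector has the given shape, since levels are separated by descents.

*The path.* Each variable has a component with two *hubs*, "false" and "true", at distance $1$. Components are $\Gamma^{K+1}$ apart. A hub carries a node, and a twin node at distance $t_0/t_1$ toward the other hub. Both have weight $t_1$.

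For $1\le g\le h$, a *$(g,h)$-node* of a hub has weight $t_h$ and lies on the outer side of the hub, at distance $i\,t_g/t_h$. Here $i\in\{1,\dots,M-1\}$ is different for each such node. Since $\Gamma>M$, any two nodes of positive weight, other than twins, are at least $\Gamma^{-K}$ apart.

An assignment selects one hub per variable and thereby gives each node a *label*. The twins of a selected hub have label $0$, and those of the other hub have label $1$. A $(g,h)$-node has label $g$ if its hub is selected and label $h$ otherwise. A node with label $h$ is at weighted distance at most $Mt_h$ from the selected hub of its component.

Distribute the clauses over the triples, at most $q$ to a triple of rank $q$. The clauses of a triple $T=(h_1<h_2<h_3)$ receive the multiplicities $1,4,16,\dots$, with sum $\tau_T$. Note that $4\tau_T\le5^q-1$. For each literal in a clause of multiplicity $u$, add

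- $u$ $(h_1,h_2)$-nodes to the hub that makes the literal true, and
- $u$ $(h_2,h_3)$-nodes to the hub that makes it false.

Write the total multiplicity of the true literals in $T$ as $\tau_T+E_T$. The labels $h_1,h_2,h_3$ then occur $\tau_T+E_T$, $4\tau_T-2E_T$ and $\tau_T+E_T$ times among these nodes. Comparing base-$4$ digits, the assignment satisfies the formula exactly when all $E_T$ vanish.

Finally, add $(h,h)$-nodes to any hub, and nodes of weight and label $0$ anywhere, so that each label $h$ occurs $\ell_h$ times when all $E_T$ are set to $0$. Lemma 10 leaves room for this, and the path has $M$ nodes.

*Satisfiable formulas.* Open the hubs of a satisfying assignment. Then $d_{(i)}\le Mt_h$ for each position $i$ in level $h$, so the value is at most $2M$.

*The converse.* Let $\mathrm{OM}_\Lambda(X)\le2MR$. Looking at the last position of each level, we find that

$$\text{at least }\ell_0+\dots+\ell_h\text{ nodes have }d_i(X)\le\Gamma t_h/8 .\tag{3}$$

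For $h=K$, this forces exactly one facility per component. For $h=0$, it says that at least $2p$ nodes of positive weight are within $\Gamma^{-K}/8$ of a facility. Hence each facility is this close to both twins of a hub, which defines an assignment.

Every node with label $h\ge1$ now has $d_i(X)\ge t_h/2$. So (3) implies that at least $\ell_0+\dots+\ell_h$ nodes have label at most $h$. A triple contributes $E_T$ to the excess over this number if $h_1\le h<h_2$, contributes $-E_T$ if $h_2\le h<h_3$, and contributes nothing otherwise.

Suppose that some $E_T\ne0$, and take such a $T$ of highest rank. By property 3 of Lemma 10, the total excess is $E_T$ at its level $h_1$ and $-E_T$ at its level $h_2$. One of these is negative, a contradiction. Thus the formula is satisfiable. ∎

Unlike Theorem 9(b), this reduction uses numbers that may be exponentially large.

## 5. THE CLASSIFICATION

**Theorem 12.** *Fix a class of shapes.*

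(a) *If $\alpha=O(1)$ and $\delta=O(\log M)$, the problem is polynomial on trees.*

(b) *If $\delta=O(\log M)$, it has a PTAS on trees.*

(c) *If $\alpha=O(1)$, an FDS can be computed in polynomial time on every network.*

*Assuming ETH, the following statements hold already on paths.*

(d) *If $\alpha\to\infty$, there is no FPTAS, and hence no exact polynomial algorithm.*

(e) *If $\delta/\log M\to\infty$, there is no polynomial algorithm with ratio $2^M$.*

(f) *If $\alpha\to\infty$, no polynomial algorithm computes an FDS, even when it is given $p$ and $\Lambda$.*

(g) *Suppose that $\kappa/\log M\to\infty$, that $\alpha\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and that $\kappa$ grows by a bounded factor from $M$ to $M+1$. Then no exact algorithm runs in time $2^{o(\kappa)}$ times a polynomial.*

*Statements (a), (b), (d) and (e) also hold for the node-restricted problem.*

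**Proof.** Statements (a)–(c) follow from Theorem 3, Theorem 4 and Lemma 2.

For (d), (e) and (f), use Theorem 9(b), Theorem 11 with $R=2^M$, and Theorem 9(a), respectively. Let $h(M)$ be the number of clauses that the reduction accepts for the $M$th shape. In each case $h(M)/\log M\to\infty$. For Theorem 9, this is seen by treating $\alpha\le\sqrt M$ and $\alpha>\sqrt M$ separately.

Given a formula with $m$ clauses, find the least $M$ with $h(M)\ge m$. Then $h(M-1)<m$, so $\log M=o(m)$. The supposed algorithm, run in case (d) with accuracy $\beta/B$, decides the formula in time $M^{O(1)}=2^{o(m)}$. This contradicts ETH.

For (g), use the better of Theorem 9(a) and Theorem 11 with $R=1$, so that $h(M)=\Omega(\kappa)$. The same choice of $M$ gives $\kappa=O(m)$ and $\log M=o(m)$, and again a running time of $2^{o(m)}$. ∎

For the two monotone cases, ETH is not needed.

**Corollary 13.** *For increasing $\Lambda$, both versions of the problem are strongly NP-hard on paths with unit node weights. Unless $\mathrm P=\mathrm{NP}$, no FDS for these instances of the unrestricted version can be computed in polynomial time. For decreasing $\Lambda$, both versions are NP-hard to approximate within $2^M$ on weighted paths.*

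**Proof.** The strictly increasing shape has $\alpha=M-1$, and at least half of its ascents are at least $M/2$. Apply Theorem 9(b) with $M=O(m^2)$ and Theorem 9(a) with $M=O(m)$. The strictly decreasing shape has $\delta=M$, so Theorem 11 applies with $M=O(m)$. ∎

## 6. CONCLUSIONS

Ascents and descents obstruct the ordered $p$-median problem in different ways. Ascents couple the positions of different facilities. They govern whether an FDS can be found efficiently, but they do not hinder approximation within a fixed accuracy on trees. Descents leave the FDS alone, but they impose quotas that can rule out approximation altogether. On trees, the two effects add up in the exponent $\kappa$, which is optimal under the conditions of Theorem 12(g).

Two questions remain. Our lower bounds choose the entries of $\Lambda$ within a shape, so the complexity of particular vectors, such as $\lambda_i=i$, is not settled. For the node-restricted problem, the dependence on $\alpha$ in the exponent is located only between $\sqrt\alpha$ and $\alpha$.
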